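# Nonlinear Lagrangians Whose Second-Order Multiplier Iteration Has Bertsekas's Rate

Claude

*Autonomous unpublished manuscript*

For the quadratic augmented Lagrangian with penalty parameter $k$, a Newton step on the dual function reduces a multiplier error $e$ to $O(k^{-2}e^2)$ under the usual regularity conditions. This paper asks which other Lagrangians have this property. We admit all smooth Lagrangians that are affine in the multiplier and scaled by $k$ in the usual way, and we let the Newton step be taken in any fixed smooth coordinates. For regular problems with all constraints active, we classify locally the Lagrangians and coordinates that attain the rate. Every other choice leaves an error of order at least $k^{-1}$ on some quadratic program. Among separable nonlinear rescalings only the hyperbolic kernel qualifies, and only in the square roots of the multipliers. No spectral rescaling of a semidefinite cone of order at least two qualifies. Under strict complementarity the hyperbolic iteration also handles inactive constraints, without identifying them.

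## 1. Introduction

Multiplier methods go back to Hestenes [1] and Powell [2], and Buys [3] proposed updating the multiplier by Newton's method on the dual function. For equality constraints with independent gradients, second-order sufficiency, and Lipschitz Hessians, Bertsekas [4, 5] proved that this update satisfies

$$\|u^{+}-u^*\|\le \gamma k^{-2}\|u-u^*\|^2, \tag{1}$$

where $\gamma$ does not depend on the large penalty parameter $k$. The first-order update has error $O(k^{-1}\|u-u^*\|)$, so the Newton update squares the gain from the penalty as well as the error. Chen, Zhu, and Zhao [6] extended the quadratic method to conic constraints and proved superlinear convergence for fixed $k$.

For the problem

$$\text{minimize } f_0(x)\quad\text{subject to } f_i(x)\ge0,\quad i=1,\dots,m, \tag{INP}$$

a smooth alternative is the nonlinear Lagrangian

$$f_0(x)-k^{-1}\sum_{i=1}^m u_i\psi(kf_i(x)),\qquad \psi(0)=0,\quad\psi'(0)=1,\quad\psi''(0)<0. \tag{2}$$

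Polyak [7] proved the first-order estimate for the logarithmic kernel and the hyperbolic kernel $t/(1+t)$. Teboulle [8] and Polyak and Teboulle [9] interpreted such methods as proximal methods, the hyperbolic kernel corresponding to the Hellinger distance. Griva and Polyak [10] obtained superlinear convergence of a primal-dual variant by increasing $k$, and Kočvara and Stingl [11] used matrix versions of (2) in semidefinite programming.

Ren [12] studied the Newton update for (2) and stated (1) for it in Proposition 5 of that paper. The argument there estimates a composite step, namely a first-order update followed by a Newton step for the Kuhn-Tucker system. It identifies this with the dual Newton step under a hypothesis, equation (38) of [12], that forces $f_i(x)=0$. The factor $k^{-2}$ is in fact lost. To minimize $x$ subject to $x\ge0$ with $\psi(t)=t/(1+t)$, one has the dual function $-k^{-1}(\sqrt u-1)^2$. The Newton update is $u^+=3u-2u^{3/2}$, which does not involve $k$ and is negative for $u>9/4$.

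In the same example Newton's method is exact in the variable $\sqrt u$. This suggests a question: *for which Lagrangians, and in which coordinates, does (1) hold?* We consider constraints $f(x)\in K$, with $K\subset\mathbb R^m$ a closed convex cone, and Lagrangians

$$H(x,u,k)=f_0(x)-k^{-1}P(kf(x),u),\qquad P(t,u)=\Psi_0(t)+\langle u,\Psi(t)\rangle. \tag{3}$$

This class contains the Hestenes–Powell function, the functions (2), and their matrix versions. A substitution $u=\phi(v)$, chosen independently of $k$ and of the problem, gives the following method.

**N-Algorithm**

*Step 1.* Fix a large $k$ and a starting point $v$.

*Step 2.* Minimize $H(\cdot,\phi(v),k)$ locally, and call the minimum value $D_k(v)$.

*Step 3.* Replace $v$ by

$$N_k(v)=v-[\nabla^2D_k(v)]^{-1}\nabla D_k(v) \tag{4}$$

and repeat Step 2.

Theorem 6 answers the question locally, for smooth pairs $(P,\phi)$ and regular problems with all constraints active. The pairs satisfying (1) form an explicit family. For every other pair, the error of one step on some quadratic program is of order at least $k^{-1}$, which is the order of the first-order update. Corollary 7 draws three consequences.

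- In the original multipliers, (1) characterizes the Hestenes–Powell function. This is a converse to Bertsekas's theorem.
- In the class (2), it characterizes the hyperbolic kernel in square-root coordinates.
- For spectral rescalings of nonpolyhedral semidefinite and second-order cones, it fails in all coordinates.

Theorem 9 extends the hyperbolic case to (INP) with inactive constraints, under strict complementarity. Squared multipliers have long been used to remove sign restrictions, for instance by Evtushenko [13]. To our knowledge, the classification is new.

Norms are Euclidean, $f=(f_1,\dots,f_m)$, and a prime denotes a Jacobian. We write $L(x,u)=f_0(x)-\langle u,f(x)\rangle$ and $\phi_a=\langle a,\phi\rangle$. "Smooth" means $C^\infty$.

## 2. Preliminaries

Let $\mathcal I=\{i\mid f_i(x^*)=0\}$. Each result below says which of the following assumptions it uses.

(a) The functions $f_0,\dots,f_m$ have Lipschitz Hessians near $x^*\in\mathbb R^n$.

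(b) $\nabla_xL(x^*,u^*)=0$.

(c) The gradients $\nabla f_i(x^*)$, $i\in\mathcal I$, are linearly independent.

(d) $\nabla_x^2L(x^*,u^*)$ is positive definite on their orthogonal complement.

(e) All constraints are active: $f(x^*)=0$.

(f) $u_i^*>0$ for $i\in\mathcal I$, while $f_i(x^*)>0$ and $u_i^*=0$ for $i\notin\mathcal I$.

By Finsler's lemma, (d) gives $\sigma>0$ with

$$\nabla_x^2L(x^*,u^*)+2\sigma\sum_{i\in\mathcal I}\nabla f_i(x^*)\nabla f_i(x^*)^T\succ0. \tag{5}$$

Fix a reference multiplier $u^\circ$ in the interior of the dual cone of $K$. The pair $(P,\phi)$ is subject to three conditions.

(H1) $\Psi_0$ and $\Psi$ are smooth near $0$, with $P(0,u)=0$ and $\nabla_tP(0,u)=u$ for all $u$.

(H2) The affine matrix function $G(u)=-\nabla_t^2P(0,u)$ is positive definite at $u^\circ$.

(H3) $\phi$ is a smooth diffeomorphism of a neighborhood of $0$ onto a neighborhood of $u^\circ=\phi(0)$.

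In Step 2 we take the continuous branch of minimizers with positive definite Hessian that equals $x^*$ at $v^*$, where $\phi(v^*)=u^*$. On a connected set there is at most one such branch.

Replacing $f,u,P$ by $Tf$, $T^{-T}u$, $P(T^{-1}\cdot,T^T\cdot)$ does not change $H$, and Newton's method is invariant under linear changes of $v$. Taking $T=G(u^\circ)^{1/2}$, we may therefore normalize so that

$$G(u^\circ)=I,\qquad \phi'(0)=I. \tag{6}$$

**Definition 1.** The pair $(P,\phi)$ is *standard* if, after this normalization, there are an orthogonal decomposition $\mathbb R^m=V_1\oplus\dots\oplus V_p$, with projections $\Pi_j$, and vectors $b_j\in V_j$ such that for small $v$ and $t$

$$\phi(v)=u^\circ+v+\frac12\sum_j\|\Pi_jv\|^2\,b_j, \tag{7}$$

$$P(t,u)=\langle u^\circ,t\rangle+\sum_j\frac{\langle u-u^\circ,\Pi_jt\rangle-\frac12\|\Pi_jt\|^2}{1+\langle b_j,t\rangle}. \tag{8}$$

A block with $b_j=0$ is a Hestenes–Powell term. A one-dimensional block with $b_j\ne0$ is a hyperbolic term, up to a shift of the multiplier. The remaining blocks couple several constraints through one denominator. Their model, with $t=(t_1,\bar t)$, is

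$$P(t,u)=\frac{\langle u,t\rangle-\frac12\|\bar t\|^2}{1+t_1},\qquad u=\left(\tfrac12\|v\|^2,\ \bar v\right),\quad v_1>0.$$

When all denominators are positive, (7) and (8) give

$$P(t,\phi(v))=\min_w\left\{\langle\phi(w),t\rangle+\tfrac12\|w-v\|^2\right\}, \tag{9}$$

where $\phi$ denotes the polynomial (7). Indeed, apart from $\langle u^\circ,t\rangle$, block $j$ contributes $\frac12\|\Pi_jv\|^2-\frac12\|\Pi_j(v-t)\|^2/(1+\langle b_j,t\rangle)$ to each side. The minimizer is the unique solution of the first equation below, and it satisfies the second:

$$w+\phi'(w)^Tt=v,\qquad \nabla_tP(t,\phi(v))=\phi(w). \tag{10}$$

The next proposition is Bertsekas's two-stage argument [5, Section 2.3], written for a function that need not be linear in its second variable.

**Proposition 2.** *Let $\ell(x,w)$ have a Lipschitz Hessian near a critical point $\zeta^*=(x^*,v^*)$, with $\nabla^2\ell(\zeta^*)$ nonsingular. There are $c,\gamma,\delta,k_0>0$ such that, for $k\ge k_0$ and $\|v-v^*\|<\delta k$, the system*

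$$\nabla_x\ell(x,w)=0,\qquad \nabla_w\ell(x,w)=k^{-1}(w-v) \tag{11}$$

*has a solution $\zeta=(x,w)$ that is $C^1$ in $v$ and satisfies $\|\zeta-\zeta^*\|\le ck^{-1}\|v-v^*\|$. The function $D(v)=\ell(\zeta)-\|w-v\|^2/(2k)$ has negative definite Hessian, and its Newton iterate $v^+$ satisfies $\|v^+-v^*\|\le\gamma k^{-2}\|v-v^*\|^2$.*

*Proof.* With $\epsilon=1/k$ and $\eta=(v-v^*)/k$, system (11) reads $\nabla\ell(\zeta)=(0,\epsilon(w-v^*)-\eta)$. The implicit function theorem gives a $C^1$ solution $\zeta(\epsilon,\eta)$ with $\zeta(\epsilon,0)=\zeta^*$. This proves the first assertion.

Put $g=(w-v)/k$. By (11), $\nabla D=g$ and $\nabla\ell(\zeta)=(0,g)$. Let $W$ be the lower right block of $\nabla^2\ell(\zeta)^{-1}$. Differentiation in $v$ gives $w'=Wg'$ and $w'=I+kg'$. Hence $\nabla^2D=(W-kI)^{-1}$, which is negative definite for large $k$, and

$$v^+=v-(W-kI)g=w-Wg. \tag{12}$$

This is the second component of $\zeta-\nabla^2\ell(\zeta)^{-1}\nabla\ell(\zeta)$. The usual Newton estimate bounds its error by a constant times $\|\zeta-\zeta^*\|^2$. □

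## 3. Classification of Second-Order Multiplier Iterations

Throughout this section (H1)–(H3) hold, and the proofs use the normalization (6). For $w$ near $0$ and $Q\succ0$, consider the test problem

$$T(w,Q):\qquad \text{minimize }\ \langle\phi(w),x\rangle+\tfrac12\langle x,Qx\rangle\quad\text{subject to }x\in K.$$

It satisfies (a)–(e) with $x^*=0$ and $v^*=w$. Normalization preserves this family of problems, up to a linear change of $x$. The asymptotic error constant of the iteration on $T(w,Q)$ is

$$\kappa_k(w,Q)=\limsup_{v\to w}\frac{\|N_k(v)-w\|}{\|v-w\|^2}.$$

For $v,w$ in a small ball $B_0$ about $0$ and small symmetric $M$, the implicit function theorem solves

$$\nabla_tP(t,\phi(v))=\phi(w)+Mt \tag{13}$$

by a smooth function $t(v,w,M)$. This function vanishes for $v=w$, and $\nabla_t^2P-M\prec0$ along it. Put

$$E(v,w,M)=P(t,\phi(v))-\langle\phi(w),t\rangle-\tfrac12\langle t,Mt\rangle.$$

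The substitution $t=kx$ shows that, on $T(w,Q)$ and for large $k$,

$$D_k(v)=-k^{-1}E(v,w,Q/k).$$

Write $E_0$ and $\tau$ for $E$ and $t$ at $M=0$, and let $z=v-w$. Equation (13) gives

$$\nabla_vE=\phi'(v)^T\Psi(t),\qquad \nabla_wE_0=-\phi'(w)^T\tau,\qquad \partial_\epsilon E(v,w,\epsilon Q)\big|_{\epsilon=0}=-\tfrac12\langle\tau,Q\tau\rangle. \tag{14}$$

At $v=w$ we obtain

$$\partial_v\tau=C(w):=G(\phi(w))^{-1}\phi'(w),\qquad \nabla_v^2E_0=A(w):=\phi'(w)^TG(\phi(w))^{-1}\phi'(w). \tag{15}$$

Since $A(0)=I$, we may assume $\frac12I\preceq\nabla_v^2E\preceq2I$. All balls $B$ below are open, centered at $0$, and contained in $B_0$.

**Lemma 3.** *Fix $w\in B$ and $Q\succ0$, and regard $E_0$ and $\langle\tau,Q\tau\rangle$ as functions of $v$.*

(i) *If $\liminf_{k\to\infty}k\kappa_k(w,Q)=0$, then neither function has a cubic Taylor term at $w$. If neither has one, then $\kappa_k(w,Q)=O(k^{-2})$.*

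(ii) *If $\liminf_{k\to\infty}k\|N_k(v)-w\|=0$ for every $v\in B$, then both functions are quadratic forms in $z$ on $B$.*

*Proof.* For a smooth $g$ with $\nabla g(w)=0$, put $\mathcal Rg(v)=\nabla^2g(v)z-\nabla g(v)$. If $g_3$ is the cubic Taylor term of $g$ at $w$, then

$$\mathcal Rg(v)=\nabla g_3(z)+O(\|z\|^3). \tag{16}$$

By (4), $\nabla_v^2E\,(N_k(v)-w)=\mathcal RE$ at $M=Q/k$. The function $E(\cdot,w,\epsilon Q)$ and all its $\epsilon$-derivatives have zero gradient at $w$. Expansion in $\epsilon$, together with (14) and (16), therefore gives

$$\nabla_v^2E\,(N_k(v)-w)=\mathcal RE_0-\frac1{2k}\mathcal R\langle\tau,Q\tau\rangle+O(k^{-2}\|z\|^2). \tag{17}$$

Let $g_3$ and $h_3$ be the cubic terms of the two functions. Dividing (17) by $\|z\|^2$ and letting $z\to0$ along a unit vector $e$, we get

$$\|\nabla g_3(e)-(2k)^{-1}\nabla h_3(e)\|\le2\kappa_k+O(k^{-2}).$$

The hypothesis of (i) forces first $g_3=0$ and then $h_3=0$. The converse follows directly from (16) and (17).

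Under the hypothesis of (ii), (17) gives in the same way $\mathcal Rg=0$ on $B$ for each of the two functions $g$. Then

$$\frac{d}{ds}\left[s^{-1}\nabla g(w+sz)\right]=s^{-2}\,\mathcal Rg(w+sz)=0,\qquad 0<s\le1.$$

Letting $s\to0$ yields $\nabla g(v)=\nabla^2g(w)z$. Since $g(w)=0$, this proves (ii). □

We shall deduce that the metric $G(u)^{-1}$ is flat. Flat metrics with linear inverse and constant contravariant Christoffel symbols were described algebraically by Balinskii and Novikov [14], and Zel'manov [15] studied the resulting algebras with a positive definite invariant form. In the next lemma, constancy of these symbols is derived from positivity. The paraboloids that bound the ranges of the coupled blocks of (7) also occur as boundaries of state spaces of affine diffusions [16].

**Lemma 4.** *Let $\phi$ be a smooth diffeomorphism on $B$ with $\phi(0)=u^\circ$ and $\phi'(0)=I$. If $\phi'\phi'^T$ is an affine function of $\phi$, then $\phi$ has the form (7).*

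*Proof.* Let $\mathcal V$ be the span of $1$ and the components of $\phi$. By hypothesis, $\mathcal V$ is closed under $[g,h]=\langle\nabla g,\nabla h\rangle$. It is then also closed under

$$\{g;h\}:=\nabla^2g(\nabla h,\nabla h)=[h,[g,h]]-\tfrac12[g,[h,h]].$$

For $g,h\in\mathcal V$, put $\alpha=\nabla^2g\,\nabla h$, $\beta=\nabla^2h\,\nabla g$, and $\theta=\nabla^3g(\nabla g,\nabla h,\nabla h)$. Differentiation gives

$$\tfrac12\{[g,g];h\}=\|\alpha\|^2+\theta,\qquad [g,\{g;h\}]=2\langle\alpha,\beta\rangle+\theta.$$

Thus $\mathcal V$ contains $\|\alpha\|^2-2\langle\alpha,\beta\rangle$ and, by symmetry, $\|\beta\|^2-2\langle\alpha,\beta\rangle$. It also contains $\|\alpha+\beta\|^2=[[g,h],[g,h]]$. Subtracting the first two functions from the third shows that $\langle\alpha,\beta\rangle\in\mathcal V$, so $\|\alpha\|^2\in\mathcal V$. Consequently, for every real $\lambda$,

$$\|\nabla^2g\,\nabla h-\lambda\nabla h\|^2=\|\alpha\|^2-2\lambda\{g;h\}+\lambda^2[h,h]\in\mathcal V. \tag{18}$$

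A nonnegative element of $\mathcal V$ that vanishes at $0$ has zero gradient there. Since $\phi'(0)=I$, it vanishes identically. Let $S_t=\nabla^2\phi_t(0)$, and apply this observation to (18) with $g=\phi_t$, $h=\phi_a$, and $S_ta=\lambda a$. The eigenvectors of $S_t$ span $\mathbb R^m$, so

$$\nabla^2\phi_t(v)\,\nabla\phi_a(v)=\nabla\phi_{S_ta}(v)\qquad\text{for all }t,a\in\mathbb R^m,\ v\in B. \tag{19}$$

By (19), the symmetric matrix $\nabla^2\phi_t(v)$ is similar to $S_t$. Its trace and Frobenius norm are therefore constant. Constancy of the trace makes its entries harmonic, and Bochner's computation gives

$$0=\Delta\|\nabla^2\phi_t\|_F^2=2\|\nabla^3\phi_t\|_F^2.$$

Hence $\nabla\phi_a(v)=a+S_av$, and (19) becomes

$$S_tS_a=S_{S_ta}. \tag{20}$$

The right side is symmetric, so the matrices $S_t$ commute. Let $V_j$ be their joint eigenspaces. Then $S_t=\sum_j\langle b_j,t\rangle\Pi_j$ with distinct vectors $b_j$. On $V_j$, equation (20) reads $\langle b_j,t\rangle\langle b_j,a\rangle=\langle S_tb_j,a\rangle$. Thus $S_tb_j=\langle b_j,t\rangle b_j$ for all $t$, which means that $b_j\in V_j$. This is (7). □

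We first determine when the asymptotic error constant is small.

**Proposition 5.** *The following statements are equivalent.*

(i) *There is a ball $B$ such that $\liminf_{k\to\infty}k\kappa_k(w,Q)=0$ for all $w\in B$ and $Q\succ0$.*

(ii) *After normalization, $\phi$ has the form (7) near $0$, and $P$ agrees with the corresponding function (8) up to $O(\|t\|^4)$.*

*When they hold, $\kappa_k(w,Q)=O(k^{-2})$ for all small $w$ and all $Q\succ0$.*

*Proof.* Assume (i). By Lemma 3,

$$E_0(v,w)=\tfrac12\langle z,A(w)z\rangle+r(z,w),$$

where $r$ is smooth and is $O(\|z\|^4)$ for every $w\in B$. Differentiating in $w$ with $v$ fixed and using (14), we find

$$\tau=C(w)z+q(z)+O(\|z\|^3),\qquad \phi'(w)^Tq(z)=-\tfrac12\big(\langle z,\partial_iA(w)z\rangle\big)_{i=1}^m.$$

The cubic term of $\langle\tau,Q\tau\rangle$ is $2\langle C(w)z,Qq(z)\rangle$. By Lemma 3 it vanishes for all $Q\succ0$, hence for all symmetric $Q$. Since $C(w)$ is invertible, $q=0$. Therefore $A\equiv A(0)=I$, and (15) gives $\phi'\phi'^T=G(\phi)$. Lemma 4 now yields (7).

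Let $\widetilde P$ be the corresponding function (8). We have shown that, locally uniformly,

$$P(\tau,\phi(v))=\langle\phi(w),\tau\rangle+\tfrac12\|w-v\|^2+O(\|z\|^4),\qquad w+\phi'(w)^T\tau=v+O(\|z\|^3). \tag{21}$$

By the second relation, the strongly convex quadratic in (9), with $t=\tau$, has gradient $O(\|z\|^3)$ at $w$. Its value at $w$ is thus within $O(\|z\|^6)$ of its minimum, and so

$$P(\tau,\phi(v))=\widetilde P(\tau,\phi(v))+O(\|z\|^4).$$

For fixed $v$, the map $w\mapsto\tau$ vanishes at $w=v$ and has invertible derivative $-C(v)$ there. Hence $P(t,u)-\widetilde P(t,u)=O(\|t\|^4)$ for each $u\in\phi(B)$. Both functions are affine in $u$, so (ii) follows.

Conversely, for a standard pair, (9) and (10) give $\tau=\phi'(w)^{-T}z$ and $E_0=\frac12\|z\|^2$. A smooth perturbation of $P$ of order $\|t\|^4$ changes $\tau$ by $O(\|z\|^3)$ and $E_0$ by $O(\|z\|^4)$. Thus $E_0$ and $\langle\tau,Q\tau\rangle$ have no cubic terms, and Lemma 3 gives $\kappa_k=O(k^{-2})$. □

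**Theorem 6.** *Under (H1)–(H3), the following statements are equivalent.*

(i) *There is a ball $B$ such that, for all $v,w\in B$ and $Q\succ0$, the iteration on $T(w,Q)$ satisfies $\liminf_{k\to\infty}k\|N_k(v)-w\|=0$.*

(ii) *There is a ball $B$ with the following property. For every problem satisfying (a)–(e) with $u^*=\phi(v^*)$ and $v^*\in B$, there are $\gamma,k_0>0$ such that $N_k(v)$ is defined and*

$$\|N_k(v)-v^*\|\le\gamma k^{-2}\|v-v^*\|^2\qquad\text{for all }v\in B,\ k\ge k_0. \tag{22}$$

(iii) *The pair $(P,\phi)$ is standard.*

*Proof.* Clearly (ii) implies (i).

Assume (i). By Lemma 3(ii), $E_0$ and $\langle\tau,Q\tau\rangle$ are quadratic forms in $z$. The proof of Proposition 5 then applies with $r=0$. It gives (7), and both relations in (21) hold without remainder. Hence, for each $u\in\phi(B)$, we have $P(t,u)=\widetilde P(t,u)$ for small $t$. Using $m+1$ affinely independent values of $u$ gives (iii).

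Assume (iii). Choose $B$ so small that, for all $v\in B$ and $w\in2B$, formula (7) holds at $w$, the matrix $\phi'(w)$ is invertible, and $t=\phi'(w)^{-T}(v-w)$ lies in an open set on which (9) holds and $-\nabla_t^2P(t,\phi(v))\succeq\frac12I$. This choice does not depend on the problem.

Let $\ell(x,w)=L(x,\phi(w))$. By (b) and (e), $(x^*,v^*)$ is a critical point of $\ell$. The Hessian there is

$$\begin{pmatrix}\nabla_x^2L&-f'^T\phi'\\-\phi'^Tf'&0\end{pmatrix},$$

which is nonsingular by (c) and (d). For large $k$, Proposition 2 applies to every $v\in B$, and $(x,w)\to(x^*,v^*)$ uniformly on $B$ as $k\to\infty$.

The second equation of (11) is the first equation of (10) with $t=kf(x)$. By (9) and (10),

$$H(x,\phi(v),k)=D(v),\qquad \nabla_xH=\nabla_x\ell(x,w)=0,\qquad \nabla_x^2H\succeq\nabla_x^2L(x,\phi(w))+\tfrac k2f'(x)^Tf'(x).$$

The last matrix is positive definite for large $k$ by (5). So $x$ is the minimizer used in Step 2 and $D=D_k$. Proposition 2 gives (22). □

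**Corollary 7.** *Assume (H1)–(H3), and let $\psi$ be a smooth kernel as in (2).*

(i) *If $\phi$ is affine, the statements of Theorem 6 hold exactly when $P(t,u)=\langle u,t\rangle-\frac12\langle t,Gt\rangle$ near $t=0$, with a constant matrix $G\succ0$.*

(ii) *If $P(t,u)=\sum_iu_i\psi(t_i)$, they hold exactly when, near the origin, each $\sqrt{\phi_i}$ is affine and $\psi(t)=t/(1+\beta t)$ for some $\beta>0$. The weaker statements of Proposition 5 already require that each $\sqrt{\phi_i}$ be affine and that $2\psi'''(0)=3\psi''(0)^2$.*

(iii) *Let $\Psi$ apply $\psi$ to the eigenvalues of a symmetric matrix of order at least two, or to the spectral values for a second-order cone of dimension at least three. Then the statements of Proposition 5 and Theorem 6 fail for every $\Psi_0$ and every $\phi$.*

*Proof.* The map (7) is affine exactly when all $b_j$ vanish. This proves (i).

Suppose next that Proposition 5(ii) holds. Then

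$$\Psi(t)=\sum_j\frac{\Pi_jt}{1+\langle b_j,t\rangle}+O(\|t\|^4), \tag{23}$$

with no remainder if the pair is standard. Define a commutative product by $s\circ t=-\frac12\Psi''(0)[s,t]$. Normalization changes it only by an isomorphism. By (23), $t\circ t=\sum_j\langle b_j,t\rangle\Pi_jt$. So each $V_j$ is an ideal in which $t\circ t$ is always a multiple of $t$.

In case (iii) the product is a nonzero multiple of the Jordan product. This algebra is simple, so there is only one block. But the square of an element with two distinct nonzero eigenvalues is not a multiple of that element, a contradiction.

In case (ii) the normalizing matrix is diagonal and the ideals are the coordinate subspaces. The $V_j$ must therefore be the coordinate axes, and (23) gives the conditions on $\psi$. The equation $G(u^\circ)=I$ reads $2b_ju_j^\circ=1$, so (7) becomes $\phi_j(v)=u_j^\circ(1+b_jv_j)^2$. Conversely, a hyperbolic kernel with affine $\sqrt{\phi_i}$ normalizes to this $\phi$ and to $P=\sum_ju_jt_j/(1+b_jt_j)$, which is (8). □

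In particular, no smooth kernel gives (1) for the iteration of [12]. For the logarithmic and exponential kernels, no fixed smooth change of coordinates restores it.

**Remark 8.** The power $k^{-2}$ in (22) is optimal for every standard pair. Put $\omega=w-v^*$, and define $d$ near $u^*$ by $d(\phi(w))=-\frac12\|\omega\|^2-\frac13\omega_1^3$. This function is strongly concave near $u^*$. Take $f(x)=x$ and $f_0(x)=\max_u\{d(u)+\langle u,x\rangle\}$, the maximum being local. Then (a)–(e) hold and, locally, $\min_xL(x,u)=d(u)$. By the Schur complement formula, (12) is the Newton step for $d\circ\phi$ at $w$. Therefore

$$\|N_k(v)-v^*\|=\frac{\omega_1^2}{1+2\omega_1},\qquad \omega_1+k(\omega_1+\omega_1^2)=v_1-v_1^*,$$

and $k^2\|N_k(v)-v^*\|\to(v_1-v_1^*)^2$.

## 4. The Hyperbolic Iteration with Inactive Constraints

We return to (INP) with the pair singled out by Corollary 7(ii). With $u_i=v_i^2/2$, write

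$$h(x,v)=f_0(x)-\frac12\sum_{i=1}^m\frac{v_i^2f_i(x)}{1+kf_i(x)},\qquad v_i^*=\sqrt{2u_i^*}.$$

At the minimizer $x$, the derivatives needed in (4) are

$$\nabla D_k=-\left(\frac{v_if_i}{1+kf_i}\right)_{i=1}^m,\qquad \nabla^2D_k=-\operatorname{diag}\left(\frac{f_i}{1+kf_i}\right)-J(\nabla_x^2h)^{-1}J^T,$$

where row $i$ of $J$ is $v_i(1+kf_i)^{-2}\nabla f_i^T$. In the variable $u$ the dual Hessian has rank at most $n$, so it is singular whenever $m>n$. In the variable $v$ the diagonal term removes this obstacle.

**Theorem 9.** *Assume (a)–(d) and (f). There are $\varepsilon,\delta,\gamma,k_0>0$ such that the following statements hold for all $k\ge k_0$ and all $v$ in*

$$U_k=\{v\mid \|v-v^*\|<\delta k,\ \ v_i>0\text{ for }i\in\mathcal I\}.$$

(i) *On the set where $\|x-x^*\|<\varepsilon$ and all $1+kf_i(x)>0$, the function $h(\cdot,v)$ has a unique minimizer. Its Hessian there is positive definite.*

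(ii) *$\nabla^2D_k(v)\prec0$ and $\|N_k(v)-v^*\|\le\gamma k^{-2}\|v-v^*\|^2$.*

(iii) *The iterates starting at $v$ stay in $U_k$ and converge quadratically to $v^*$. This includes the starting point $v_i=\sqrt{2u_i}$ for every $u>0$ with $\sum_iu_i\le\delta^2k^2/8$.*

*Proof.* Let $\ell(x,w)=f_0(x)-\frac12\sum_iw_i^2f_i(x)$. By (b) and (f), $(x^*,v^*)$ is a critical point. In the Hessian there, each $w_i$ with $i\notin\mathcal I$ decouples and has diagonal entry $-f_i(x^*)\ne0$. The remaining block is a Kuhn-Tucker matrix with constraint rows $-v_i^*\nabla f_i(x^*)^T$, which is nonsingular by (c), (d), and (f). Hence Proposition 2 applies, and (11) gives

$$(1+kf_i(x))\,w_i=v_i,\qquad i=1,\dots,m. \tag{24}$$

Take $\sigma$ from (5). Choose $\varepsilon$ small and $k_0$ large so that the following hold whenever $x,y$ are within $\varepsilon$ of $x^*$ and $w$ is within $\varepsilon$ of $v^*$:

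- $f_i(y)>0$ for $i\notin\mathcal I$;
- $w_i>0$ and $w_i^2\ge2\sigma(f_i(y)+1/k_0)$ for $i\in\mathcal I$;
- $F(y)=\ell(y,w)+\sigma\sum_{i\in\mathcal I}(f_i(y)-f_i(x))^2$ is strongly convex in $y$.

Decrease $\delta$ so that $c\delta<\varepsilon$, and let $(x,w)$ be the solution of (11) for $v\in U_k$. Then $1+kf_i(x)>0$ for every $i$. For $i\in\mathcal I$ this follows from (24), and for $i\notin\mathcal I$ from $f_i(x)>0$.

For $y$ in the set described in (i), apply the identity

$$\frac1{s'}-\frac1s=-\frac{s'-s}{s^2}+\frac{(s'-s)^2}{s^2s'}$$

with $s=f_i(x)+1/k$ and $s'=f_i(y)+1/k$. Together with (24), it gives

$$h(y,v)-h(x,v)=\ell(y,w)-\ell(x,w)+\sum_{i=1}^m\frac{w_i^2\,(f_i(y)-f_i(x))^2}{2(f_i(y)+1/k)}\ \ge\ F(y)-F(x).$$

Since $F$ is strongly convex and $\nabla F(x)=0$, the right side is at least a positive multiple of $\|y-x\|^2$. This proves (i).

Equation (24) also gives $h(x,v)=\ell(x,w)-\|w-v\|^2/(2k)$. Thus $D_k$ is the function $D$ of Proposition 2, which proves (ii).

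Finally, decrease $\delta$ until $\gamma\delta^2<v_i^*$ for all $i\in\mathcal I$. Then increase $k_0$ until $\gamma\delta/k_0\le\frac12$ and $\|v^*\|<\delta k_0/2$. By (ii),

$$\|N_k(v)-v^*\|\le\min\left\{\gamma\delta^2,\ \tfrac12\|v-v^*\|\right\}.$$

Hence $N_k(U_k)\subset U_k$ and the iterates converge, quadratically by (ii). If $u>0$ and $\sum_iu_i\le\delta^2k^2/8$, then $\|v\|\le\delta k/2$, so $v\in U_k$. □

Thus the estimate sought in [12] holds for the hyperbolic kernel once the Newton step and the error are taken in the square roots of the multipliers. No active set has to be chosen. The starting multipliers may be of order $k^2$ and may have arbitrarily small positive components, whereas the region considered in [12] has size of order $k$ and keeps the active components away from zero.
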